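# Adversarial Identification without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botosaru, Loh, and Muris (2024) characterize identified sets through the zeros of a discrepancy function when the set of model probabilities is dominated and has convex closure. Convexity is necessary for their characterization, and it typically fails when latent variables with unknown distributions are assumed independent. We show that letting the critic examine two independent observations restores sharpness, without convexity or domination, in models whose outcome equations are semialgebraic or, more generally, o-minimal. The observables may be discrete, continuous, or mixed, and one explicit feature serves for all parameter values. The result rests on a closure theorem: an absolutely continuous law that such a model approximates weakly can also be approximated in total variation. Two examples show that neither the condition on the equations nor the condition on the observed law can be dropped, however many observations the critic examines.

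## 1. Introduction

Independence between unobservables is a common source of identifying power. Measurement errors are taken to be independent of the true regressor, panel shocks to be independent over time, and payoff shocks to be independent across players. When the distributions of these components are unknown, the restriction is nonlinear in the latent probability measure. The set of observable distributions is then generally not convex, and separating hyperplanes cannot describe it.

Let $Z\in\mathcal Z$ be observed, with law $\mu^*$. Let $\mathcal M_\theta$ be the set of laws of $Z$ that the model allows at $\theta\in\Theta$, and let $\overline{\mathcal M}_\theta$ be its total variation closure. Botosaru, Loh, and Muris (2024), henceforth BLM, study the identified set
$$\Theta_{\rm I}=\{\theta:\mu^*\in\overline{\mathcal M}_\theta\}$$
through the discrepancy function
$$T(\theta)=\sup_{\phi\in\Phi_b(\mathcal Z)}\ \inf_{\mu\in\mathcal M_\theta}\big(\mathrm E_{\mu^*}[\phi]-\mathrm E_\mu[\phi]\big),\tag{1}$$
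where $\Phi_b$ denotes the measurable functions with values in $[0,1]$. A critic chooses the feature $\phi$, and a defender responds with a model probability. Their Theorem 1 states that the zero set $\Theta_{\rm MI}$ of $T$ contains $\Theta_{\rm I}$, with equality if each $\mathcal M_\theta$ is dominated and has convex closure. Their Proposition 4 shows that convexity is necessary for equality at every $\mu^*$. Without it the loss can be total: in an errors-in-variables model, $\Theta_{\rm MI}=\Theta$ whatever the data.

We let the feature depend on $n$ independent observations:
$$T^{(n)}(\theta)=\sup_{\phi\in\Phi_b(\mathcal Z^n)}\ \inf_{\mu\in\mathcal M_\theta}\big(\mathrm E_{(\mu^*)^n}[\phi]-\mathrm E_{\mu^n}[\phi]\big).\tag{2}$$
Our main result is that the zero set $\Theta^{(2)}_{\rm MI}$ of $T^{(2)}$ equals $\Theta_{\rm I}$ for a class of models that contains those of BLM's theorem and a large family of nonconvex, undominated ones. In the new models, the observables are a tame function of finitely many independent latent vectors. Tame functions include those built from polynomials, exponentials, logarithms, and inequalities. The latent distributions may be unrestricted, and the model may have finitely many equilibria with unrestricted selection.

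Three aspects of the result deserve mention. First, it needs no compactness of $\mathcal M_\theta$, no continuity of the outcome equation, and no tail conditions on the unrestricted latent variables. Second, in the new models the critic needs only one explicit feature. Third, the defender's search over unrestricted latent distributions reduces to a search over latent values, with an explicit error bound.

### 1.1. Related literature

The closest work is BLM and its sequel, Botosaru, Loh, and Muris (2026). The sequel treats models with a linear-in-measures representation, including some undominated ones. Such a representation forces $\mathcal M_\theta$ to be convex. Larsson, Ruf, and Ramdas (2026) characterize testability without domination through finitely additive closures of convex hulls. Neither result recovers the total variation closure of a nonconvex model.

The use of several observations to separate nonconvex sets goes back at least to Le Cam and Schwartz (1960), and our quadratic feature is a kernel discrepancy as in Gretton et al. (2012). Ramdas (2026) shows that two observations suffice for testing on countable spaces whenever testing is possible, and for weakly compact nulls. For independent latent variables and finitely valued observables, Navascués and Wolfe (2020) prove that the inflation hierarchy is complete. Our Lemma 4 is their sampling argument. In those settings the different notions of closure coincide. Our contribution is to prove that they agree at the observed law when the observables are continuous and the model need not be weakly closed.

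Weak convergence is known to imply total variation convergence for nondegenerate polynomials in Gaussian or log-concave inputs (Nourdin and Poly, 2013; Kosov and Zhukova, 2026). Here the inputs have arbitrary laws, that implication is false, and the latent distributions must be rebuilt. The construction uses the regularity lemma of Chernikov and Starchenko (2018) and the definability of Hausdorff limits (Marker and Steinhorn, 1994; Lion and Speissegger, 2004).

**Organization.** Section 2 states the main result. Section 3 gives examples and an extremal point characterization. Appendix A discusses the necessity of the assumptions and inference. Appendix B contains the remaining proofs.

**Notation.** We write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, $F_*\mu$ for a pushforward, $\mu|_B$ for a restriction, and $\Rightarrow$ for weak convergence. Absolute continuity refers to Lebesgue measure, which on $\mathbb R^0$ is the unit mass. The infimum of the empty set is $+\infty$.

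## 2. Main result

An *o-minimal structure* is a collection of subsets of Euclidean spaces with three properties: it contains the semialgebraic sets; it is closed under Boolean operations, products, and projections; and its subsets of $\mathbb R$ are finite unions of points and intervals. We fix one and call its sets, and the maps whose graphs belong to it, *definable*. One such structure contains $\exp$, $\log$, and the normal distribution function (Speissegger, 1999). None contains the sine on all of $\mathbb R$.

**Definition 1.** A set of laws on $\mathbb R^d$ is *tame* if it consists of all
$$\mu=\sum_{l=1}^L\psi^l(\eta,\cdot)_*(s_l\,\gamma),\qquad \gamma=\gamma_1\otimes\cdots\otimes\gamma_k,\tag{3}$$
where $\eta$ ranges over $H$, each $\gamma_j$ ranges over $\Gamma_j$, and $(s_1,\dots,s_L)$ ranges over all nonnegative Borel functions on $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_k$ that sum to one. The primitives satisfy the following conditions.

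1. The sets $\mathcal U_j\subseteq\mathbb R^{a_j}$ and the maps $\psi^l:\mathbb R^p\times\mathcal U\to\mathbb R^d$ are definable. The set $H\subseteq\mathbb R^p$ is arbitrary.
2. Each block $j$ is *free* or *regulated*. For a free block, $\Gamma_j$ is the set of all laws on $\mathcal U_j$. For a regulated block, $\Gamma_j$ is a set of laws on $\mathcal U_j$ in which every sequence has a subsequence converging weakly to an absolutely continuous member of $\overline\Gamma_j$.
3. Blocks with the same $(\mathcal U_j,\Gamma_j)$ may be *tied*, that is, required to have the same law.

When $L=1$, equation (3) says that $Z=\psi(\eta,U_1,\dots,U_k)$ with independent $U_j$ and a nuisance parameter $\eta$. When $L>1$, the $s_l$ are selection probabilities. A regulated block may have a known density, a density in a totally bounded subset of $L^1$, or a law in a Kullback–Leibler ball around a known density.

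**Definition 2.** The law $\mu^*$ on $\mathbb R^d$ is *regular* if it is carried by countably many disjoint definable sets $C_1,C_2,\dots$, and there are definable injections $\chi_q:C_q\to[0,1]^{d_q}$ such that each $(\chi_q)_*(\mu^*|_{C_q})$ is absolutely continuous.

This covers discrete laws, laws with a density, and the usual mixed cases, such as censored outcomes with continuous and discrete covariates. It places no restriction on the model probabilities.

**Assumption 2.1.** For each $\theta$, $\mathcal M_\theta$ is a finite union of sets, each of which satisfies one of the following:

- **(C)** it is dominated by a $\sigma$-finite measure and has convex closure;
- **(T)** it is tame, and $\mu^*$ is regular.

BLM's hypothesis is the case of a single set of type (C).

For regular $\mu^*$, let $f_1,f_2,\dots$ list the functions that equal a monic monomial in $\chi_q$ on some $C_q$ and vanish off $C_q$. They take values in $[0,1]$. Put
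$$Q(\mu)=\sum_i2^{-i}\big(\mathrm E_\mu[f_i]-\mathrm E_{\mu^*}[f_i]\big)^2,$$
$$\phi^*(z,z')=\frac12-\frac12\sum_i2^{-i}\big(f_i(z)-\mathrm E_{\mu^*}[f_i]\big)\big(f_i(z')-\mathrm E_{\mu^*}[f_i]\big).$$
Then $\phi^*\in\Phi_b(\mathcal Z^2)$, and for every law $\mu$,
$$\mathrm E_{(\mu^*)^2}[\phi^*]-\mathrm E_{\mu^2}[\phi^*]=Q(\mu)/2.\tag{4}$$

**Theorem 1 (Main result).**

(a) *In every model, $\Theta_{\rm I}\subseteq\Theta^{(2)}_{\rm MI}\subseteq\Theta_{\rm MI}$.*

(b) *Under Assumption 2.1, $\Theta_{\rm I}=\Theta^{(2)}_{\rm MI}$. If, in addition, every $\overline{\mathcal M}_\theta$ is convex, then $\Theta_{\rm I}=\Theta_{\rm MI}$.*

(c) *If all sets in Assumption 2.1 are of type (T), the single feature $\phi^*$ is sharp:*
$$\Theta_{\rm I}=\Big\{\theta:\inf_{\mu\in\mathcal M_\theta}Q(\mu)=0\Big\}.$$

*Proof.* See Appendix B.4. ∎

Part (b) contains BLM's theorem. For tame models it removes both convexity and domination. Two observations is the least number possible, by Example 3.1 below. Part (c) is the core of the result, and it has a consequence that does not mention the game.

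**Corollary 1.** *If an absolutely continuous law is a weak limit of members of a tame set, then it is also a total variation limit of members of that set.*

*Proof.* Take $C_1=\mathbb R^d$, and let $\chi_1$ be a semialgebraic diffeomorphism onto $(0,1)^d$. The $f_i$ are then bounded and continuous, so weak convergence implies $Q\to0$. Apply Theorem 1(c). ∎

### Intuition

Against one observation, the defender can in effect mix over model probabilities. By (4), a second observation lets the critic charge a squared distance, and mixing no longer helps.

The difficulty is that $Q$ measures only weak proximity. The defender can make $Q$ small with discrete laws that stay at total variation distance one from $\mu^*$. We must turn such a weak fit into a total variation fit without destroying independence. Smoothing the latent variables directly need not work, because they may escape to infinity, or cluster at many scales near the discontinuities of $\psi^l$.

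The proof therefore changes coordinates first. A dimension count shows that, in the limit and with high probability, the outcome is one of finitely many smooth functions of bounded coordinates, each depending on only one block. We smooth each block in these coordinates, which preserves independence, and then map the result back to actual latent values.

## 3. Models with independence restrictions

### 3.1. Examples

In each example, Theorem 1(c) gives the sharp identified set for every regular $\mu^*$.

**Example 3.1 (Errors in variables).** Let $Z=(U_1+U_2,\ m_\theta(U_1)+U_3)$, with $m_\theta$ definable and three free scalar blocks. Every point mass on $\mathbb R^2$ is a model probability, so $T\equiv0$ and $\Theta_{\rm MI}=\Theta$. In contrast, if the two observables are dependent, $\Theta_{\rm I}$ excludes every $\theta$ for which $m_\theta$ is constant, because limits of product laws are product laws.

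**Example 3.2 (Panels with an unknown error distribution).** Let $Y_t=h(X_t'\beta+\alpha+V_t)$ for finitely many periods $t$, where $h$ is definable. Binary, ordered, and censored outcomes qualify. Take $(X,\alpha)$ as one free block, so that $\alpha$ is a fixed effect, and take the $V_t$ as tied free blocks. The errors are then i.i.d. with an unknown law and independent of $(X,\alpha)$. Lagged outcomes may enter the index, and coefficients that are not of interest may be placed in $\eta$.

**Example 3.3 (Entry games).** Firm $i\in\{1,2\}$ earns $X_i'\beta-\Delta_iY_{3-i}+\xi+\varepsilon_i$ from entry, where $\Delta_i\ge0$. Let $X,\xi,\varepsilon_1,\varepsilon_2$ be free blocks. Let $\psi^l$ report $X$ together with the $l$th action profile if that profile is a pure equilibrium, and with the first pure equilibrium otherwise. Then (3) allows every selection rule.

### 3.2. Moment restrictions and counterfactual parameters

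Suppose a block $U=(X,A)$ is restricted only by $\mathrm E[g(U)\mid X]=0$, where $g$ is bounded, definable, and $\mathbb R^m$-valued. The variable $X$ may be constant. Replace $U$ by a free block $(x,a_0,\dots,a_m,c_0,\dots,c_m)$ on the definable set where $c$ is a probability vector and $\sum_ic_ig(x,a_i)=0$. Add a uniform block that selects $a_i$ with probability $c_i$.

Every law under which $g(x,\cdot)$ has mean zero is a mixture of such laws on at most $m+1$ points (Winkler, 1988, Theorems 2.1 and 3.1). The Jankov–von Neumann selection theorem lets the mixture be chosen measurably in $x$. The set of laws of $U$ is therefore unchanged, and the model is tame. This covers quantile restrictions and counterfactual probabilities that involve a single block.

Now let $\tau$ be the probability of a definable event that involves several blocks. Add a fair coin that displays either $Z$ or the indicator of that event. The augmented model is tame, and the target law built from $\mu^*$ and a Bernoulli$(\tau)$ law is regular. Theorem 1 then decides whether $(\mu^*,\tau)$ is a limit of pairs generated by the model. Here the closure is taken jointly in the law and in $\tau$, whereas BLM hold $\tau$ fixed.

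### 3.3. Extremal point characterization

Let $\mathcal M_\theta$ be tame. Define $T^{(2)}_N$ as in (2), but require each free block to be uniform on $N$ points, not necessarily distinct.

**Proposition 1.** *We have $T^{(2)}\le T^{(2)}_N\le T^{(2)}+k(2k-1)/N$. Hence, for regular $\mu^*$, $\theta\in\Theta_{\rm I}$ if and only if $T^{(2)}_N(\theta)\le k(2k-1)/N$ for every $N$.*

*Proof.* Restricting the defender gives the first inequality. Lemma 4, applied to the free blocks, gives the second. The last claim follows from Theorem 1(b). ∎

Each $N$ gives an outer set, and these sets intersect in $\Theta_{\rm I}$. When $L=1$ and the regulated blocks have known laws, the defender searches only over $\eta$ and $N$ values per free block.

## Appendix A. Additional remarks

### A.1. Necessity of the assumptions

**Proposition 2.** *In each of the following cases there is an example in which $T^{(n)}(\theta)=0$ for all $n$, although $\theta\notin\Theta_{\rm I}$:*

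(a) *$\mu^*$ is regular, and $\mathcal M_\theta$ is dominated and satisfies Definition 1 except for the definability of $\psi$;*

(b) *$\mathcal M_\theta$ is tame with semialgebraic primitives, and $\mu^*$ is not regular.*

Part (a) is in the spirit of Shah and Peters (2020). Part (b) uses the classical quasi-randomness of quadratic residues.

*Proof.* (a) Let $X$ be uniform on $[0,1]$, let $U_1,U_2$ be free, and put $Y_t=1\{\sin(U_tX)\ge0\}$ and $Z=(X,Y_1,Y_2)$. Under $\mu^*$, let $Y_1=Y_2$ be a fair coin independent of $X$.

Every model law makes $Y_1$ and $Y_2$ independent given $X$. One of the outcomes $(0,0)$ and $(1,1)$ then has conditional probability at most $1/4$, so $\|\mu-\mu^*\|\ge1/4$.

Let $\mu_m$ correspond to $U_1=U_2=2\pi m$. The densities $d\mu_m/d\mu^*$ are bounded by $2$ and converge weak-$*$ to $1$. Their $n$-fold tensor products also converge weak-$*$ to $1$. Thus $\mathrm E_{\mu_m^n}[\phi]\to\mathrm E_{(\mu^*)^n}[\phi]$ for every $\phi$, and $T^{(n)}=0$.

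(b) Let $Z=(S,W+S\eta)$, where $S\in\{0,1\}$ is a fair coin generated by a uniform block, $W$ is free, and $\eta\in(0,\infty)$.

Take increasing primes $p_m\equiv1\pmod4$, and put $\ell_0=1$ and $\ell_m=1/(p_1\cdots p_m)$. The Legendre symbol $\zeta_m$ modulo $p_m$ is even and sums to zero. It also satisfies
$$\sum_{x\bmod p_m}\zeta_m(x)\zeta_m(x+t)=p_m1\{t\equiv0\}-1.\tag{5}$$
Let $W^*=\sum_mD_m\ell_m$ have independent digits with $P(D_m=x)=(1+\zeta_m(x))/p_m$ for $0\le x<p_m$. Write $\lambda$ for the law of $W^*$, and let $\mu^*$ be the law of $(S,W^*)$, with independent coordinates.

*The distance is positive.* Since $\zeta_{m+1}$ is even, the tail $\sum_{i>m}D_i\ell_i$ exceeds $\ell_m/2$ with probability at least $2/5$. If $\eta\ge1/2$, then $W^*+\eta>1$ with probability at least $2/5$, whereas $W^*\le1$.

Otherwise choose $m$ with $\ell_m/2\le\eta<\ell_{m-1}/2$. The $m$th digit of $W^*+\eta$ is $D_m+J$ modulo $p_m$, where $J$ is independent of $D_m$, $0\le J<p_m$, and $P(J\ne0)\ge2/5$. By (5),
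$$\mathrm E[\zeta_m(D_m)]-\mathrm E[\zeta_m(D_m+J)]=P(J\neq0).$$
In both cases $\|\lambda-\lambda*\delta_\eta\|\ge1/5$. Conditioning on $S$ and using the triangle inequality gives $\|\mu-\mu^*\|\ge1/10$ for every model law.

*The discrepancies vanish.* Fix $n$ and $m$, and write $p=p_m$ and $\zeta=\zeta_m$. Draw $t$ uniformly from $\{1,\dots,\lfloor\sqrt p\rfloor\}$ and set $\eta=t\ell_m$. Give $W$ the digits of $W^*$, except that its $m$th digit has probabilities $(1+\zeta(x))(1+\zeta(x+t))/(p-1)$.

Adding $\eta$ causes a carry with probability $O(p^{-1/2})$. Hence, up to a total variation error $O(np^{-1/2})$ and given the coins, the mixture over $t$ of the laws of $n$ outcomes has density $(p/(p-1))^nA$ relative to $\lambda^n$, where
$$A=\mathrm E_t\prod_{i=1}^n\big(1+\zeta(x_i\pm t)\big).$$
Here $x_i$ is the $m$th digit of the $i$th outcome, and the $i$th coin determines the sign.

For independent uniform digits, $\mathrm E[A]=1$, and (5) gives $\mathrm E[A^2]\le1+2^n/\lfloor\sqrt p\rfloor$. Under $\lambda^n$, the digits have density at most $2^n$ relative to the uniform law. So $A\to1$ in $L^1(\lambda^n)$ as $m\to\infty$. Mixtures of the laws $\mu^n$ thus converge to $(\mu^*)^n$ in total variation, which gives $T^{(n)}=0$. By Theorem 1, $\mu^*$ is not regular. ∎

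Part (b) also shows that a tame set can have a weak closure strictly larger than its total variation closure.

### A.2. Inference

Assume the setting of Theorem 1(c), with $(C_q,\chi_q)$ known. Let $\bar f_i$ be the mean of $f_i$ in an i.i.d. sample of size $n$, and define
$$\mathrm{CS}_n=\Big\{\theta:\inf_{\mu\in\mathcal M_\theta}\sum_i2^{-i}\big(\mathrm E_\mu[f_i]-\bar f_i\big)^2\le\frac1{4n\alpha}\Big\}.$$

**Corollary 2.** *For every $n$, $\mathrm{CS}_n$ contains all of $\Theta_{\rm I}$ with probability at least $1-\alpha$. Each $\theta\notin\Theta_{\rm I}$ is almost surely excluded for all large $n$.*

*Proof.* Let $R_n^2=\sum_i2^{-i}(\bar f_i-\mathrm E_{\mu^*}[f_i])^2$. Then $\mathrm E[R_n^2]\le1/(4n)$, and $R_n\to0$ almost surely. The square root of the infimum defining $\mathrm{CS}_n$ is within $R_n$ of $(\inf_{\mathcal M_\theta}Q)^{1/2}$. Apply Markov's inequality and Theorem 1(c). ∎

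## Appendix B. Proofs

### B.1. Facts about definable sets

A *definable family* is the family of fibers of one definable set. A sequence of sets or maps is *uniformly definable* if its terms, or their graphs, belong to one definable family. First-order constructions, such as images, closures, and derivatives, preserve this property. Facts O1–O3 are in van den Dries (1998, Chapters 3, 4, 6, and 7).

**O1 (Cells).** The domain of a definable map $g$ is a finite disjoint union of cells with the following properties. A cell of dimension $e$ is the image of $\mathbb R^e$ under a definable $C^1$ injection. Some $e$ coordinates project it injectively onto an open set. On the cell, the other coordinates and $g$ are definable $C^1$ functions of those $e$ coordinates. In particular, definable sets and maps are Borel.

**O2 (Size).** Closures and definable images do not raise dimension. A definable subset of $\mathbb R^d$ is null if its dimension is below $d$, and has interior otherwise. Its boundary has dimension below $d$. The members of a definable family have boundedly many connected components.

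**O3 (Choice).** If the fibers $S_x$ of a definable set are nonempty, some definable map satisfies $\sigma(x)\in S_x$.

**O4 (Critical values).** A definable $C^1$ map from an open set into $\mathbb R^d$ sends the points where its derivative has rank below $d$ to a null set. Otherwise, O1–O3 would give a $C^1$ right inverse on an open set with values at such points, contradicting the chain rule.

**O5 (Limits).** The Hausdorff limit of a uniformly definable sequence of nonempty compact subsets of a cube is definable (Marker and Steinhorn, 1994; Lion and Speissegger, 2004).

**O6 (Regularity lemma).** Let $E_n\subseteq(\mathbb R^a)^k$ be uniformly definable, let each $\gamma_n$ be a product of $k$ finitely supported laws on $\mathbb R^a$, and let $\varepsilon>0$. There are an integer $K$ and uniformly definable partitions $\mathbb R^a=A_n^1\cup\cdots\cup A_n^K$ such that the boxes $A_n^{c_1}\times\cdots\times A_n^{c_k}$ meeting both $E_n$ and its complement have total $\gamma_n$-mass at most $\varepsilon$.

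Fact O6 is Theorem 5.8 of Chernikov and Starchenko (2018), applied to the average of the $k$ factors with tolerance $\varepsilon/k^k$. See also Theorem 4.17 of their arXiv:1607.07701. Its hypotheses hold because o-minimal structures are distal and finitely supported measures are generically stable.

### B.2. Two lemmas on total variation

Lemma 1 is a definable counterpart of known convergence theorems for induced measures (Alexandrova, Bogachev, and Pilipenko, 1999). The cube count in its proof is a standard argument going back to Vitushkin.

**Lemma 1.** *Let $d\ge1$, and let $F_n:\mathbb R^e\to\mathbb R^d$ be uniformly definable and converge pointwise to a definable $C^1$ map $F$. Let $\nu$ be a finite absolutely continuous measure carried by the open set where $DF$ has rank $d$. Then $\|(F_n)_*\nu-F_*\nu\|\to0$.*

*Proof.* Pushforwards do not increase total variation. Approximating the density of $\nu$ by step functions, we may assume that $\nu$ is Lebesgue measure on a compact box $P$ on which a fixed $d\times d$ minor of $DF$ does not vanish. By Fubini's theorem and dominated convergence, we may freeze the other $e-d$ variables. So assume $e=d$.

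Let $O_n$ be the set of points near which $F_n$ is $C^1$ with nonzero Jacobian. By O1, O2, and O4, the set $N_n=F_n(P\setminus O_n)$ is null. Off $N_n$, the measure $(F_n)_*\nu$ has density
$$w_n(y)=\sum_{x\in P\cap O_n:\ F_n(x)=y}|\det DF_n(x)|^{-1}.$$
The sum runs over a discrete definable set, so by O2 it has boundedly many terms. Hence $w_n$ is uniformly definable. Likewise, $F_*\nu$ has a definable density $w$. The sets $B_n=\{w>w_n\}\setminus N_n\subseteq F(P)$ are therefore uniformly definable, and
$$\|(F_n)_*\nu-F_*\nu\|=F_*\nu(B_n)-(F_n)_*\nu(B_n).\tag{6}$$

Take a grid of mesh $1/m$ with no vertex in any of the null sets $\partial B_n$. If a closed grid cube meets $\partial B_n$, choose a face of least dimension $i\ge1$ that meets it. The relative boundary of this face misses $\partial B_n$. Its relative interior therefore contains a whole component of the intersection of $\partial B_n$ with the affine span of the face.

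There are $O(m^{d-i})$ relevant spans, and by O2 each intersection has boundedly many components. A face belongs to at most $2^d$ cubes. So $O(m^{d-1})$ cubes meet $\partial B_n$, uniformly in $n$.

These cubes have total volume $O(1/m)$. Their $F_*\nu$-mass thus tends to zero as $m\to\infty$, uniformly in $n$. Every other cube lies inside $B_n$ or outside it. For fixed $m$, the weak convergence $(F_n)_*\nu\Rightarrow F_*\nu$ gives convergence on each of the finitely many open cubes that meet $F(P)$. Letting $n\to\infty$ and then $m\to\infty$ shows that (6) tends to zero. ∎

Write $\kappa_h$ for the uniform law on $[-h,h]^e$, in whichever dimension $e$ is in use.

**Lemma 2.** *Let $\Psi_n:\mathbb R^e\to\mathbb R^d$ be uniformly definable and converge pointwise to a definable $C^1$ map $G$. Let $\pi$ be a finite measure such that $G_*\pi$ is absolutely continuous. Then*
$$\lim_{h\downarrow0}\ \limsup_{n\to\infty}\ \|(\Psi_n)_*(\pi*\kappa_h)-G_*\pi\|=0.$$

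*Proof.* The cases $d=0$ and $\pi=0$ are trivial, so let $d\ge1$ and normalize $\pi$ to a probability. By O4, $\pi$ is carried by the open set $O$ where $DG$ has rank $d$. Hence $(\pi*\kappa_h)(O^c)\to0$. Lemma 1 applies to $(\pi*\kappa_h)|_O$, so it remains to prove that $\|G_*(\pi*\kappa_h)-G_*\pi\|\to0$.

Let $X\sim\pi$ and $\Xi\sim\kappa_1$ be independent. For $x\in O$, the maps $\xi\mapsto(G(x+h\xi)-G(x))/h$ form a definable family and converge to the surjective linear map $DG(x)$. By Lemma 1 and dominated convergence in $x$, the distance between the laws of $G(X+h\Xi)$ and $Y+hV$ tends to zero, where $Y=G(X)$ and $V=DG(X)\Xi$.

The law of $Y$ is absolutely continuous, and so is the conditional law of $V$ given $X$. By Fubini's theorem, $(Y,V)$ has a joint density $w$. The distance between the laws of $Y+hV$ and $Y$ is at most
$$\iint|w(y-hv,v)-w(y,v)|\,dy\,dv.$$
This tends to zero by continuity of translations in $L^1$ and dominated convergence in $v$. ∎

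### B.3. Rebuilding the latent distributions

For a map $r$ on $\mathbb R^a$, write $\mathbf r(u)=(r(u_1),\dots,r(u_k))$. The next lemma supplies the blockwise coordinates. Counting dimensions along a symmetric array is a familiar device in model theory.

**Lemma 3.** *Let $F_n:(\mathbb R^a)^k\to[0,1]^D$ be uniformly definable, let $\gamma_n=\bigotimes_j\gamma_{j,n}$ be product laws, and let $\varepsilon>0$. Along a subsequence, there are uniformly definable maps $r_n:\mathbb R^a\to[0,1]^m$, finitely many definable $C^1$ maps $g_b:(\mathbb R^m)^k\to\mathbb R^D$, and numbers $\delta_n\to0$ such that*
$$\gamma_n\Big\{u:\min_b|F_n(u)-g_b(\mathbf r_n(u))|\le\delta_n\Big\}\ge1-\varepsilon.$$

*Proof.* Write $F_n=F(t_n,\cdot)$, with $F$ definable and $t_n\in\mathbb R^p$. Take independent $U^n_{j,i}\sim\gamma_{j,n}$ for $j\le k$ and $i=0,1,2,\dots$, and form the array
$$Y^n_{\mathbf i}=F_n(U^n_{1,i_1},\dots,U^n_{k,i_k}),\qquad\mathbf i\in\{0,1,\dots\}^k.$$
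The arrays take values in a compact metrizable space, so a subsequence converges in law to an array $Y$. The law of $Y$ is invariant under separate finite permutations of the $k$ indices.

Say that an entry is *determined* by a set of entries if there is a countable list of definable functions, each of finitely many entries from that set, such that almost surely the entry equals one of them. This relation is transitive.

*Claim: if $\mathbf i$ has $s\ge2$ zero coordinates, then $Y_{\mathbf i}$ is determined by the entries whose index has fewer than $s$ zeros.*

Let $I_N$ consist of the $N^s$ indices obtained by letting the zero coordinates of $\mathbf i$ range over $\{0,\dots,N-1\}$. The subarray $(Y^n_{\mathbf i'})_{\mathbf i'\in I_N}$ is a definable function of $t_n$ and at most $kN$ points of $\mathbb R^a$. By O2, it lies in a closed definable set of dimension at most $p+akN$ that does not depend on $n$. The limit subarray lies in the same set almost surely.

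Decompose this set into cells. On each cell, all but at most $p+akN$ entries are definable functions of the other entries. By averaging, there is a position in $I_N$ whose entry equals one of finitely many definable functions of the other entries with probability at least
$$1-\frac{p+akN}{N^s}.$$
Permuting indices moves that position to $\mathbf i$ and preserves $I_N$. Every other index in $I_N$ has fewer than $s$ zeros. Since $s\ge2$, letting $N\to\infty$ proves the claim.

By induction, $Y_{\mathbf0}$ is determined by the entries whose index has at most one zero. The functions in the list may be taken $C^1$ on the whole space. Indeed, by O1, a definable function agrees on each cell with a definable $C^1$ function on an open neighborhood of the cell. Multiplying the latter by countably many semialgebraic $C^1$ cutoffs gives the required list.

We can therefore choose a finite vector $R$ of entries with at most one zero index, and finitely many definable $C^1$ maps $g_b$, such that
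$$P\Big(\min_b|Y_{\mathbf0}-g_b(R)|=0\Big)>1-\varepsilon.$$
Let $R^n$ be the corresponding vector in $Y^n$. Convergence in law gives $\delta_n\to0$ such that, for large $n$,
$$P\Big(\min_b|Y^n_{\mathbf0}-g_b(R^n)|\le\delta_n\Big)\ge1-\varepsilon.$$
By Fubini's theorem, this remains true for some fixed values of the draws $U^n_{j,i}$ with $i\ge1$. Each entry of $R^n$ is then either a constant or a uniformly definable function of a single $U^n_{j,0}$. Let $r_n$ list all these constants and functions. Then $R^n$ is a fixed coordinate projection of $\mathbf r_n(U^n_{1,0},\dots,U^n_{k,0})$. Composing each $g_b$ with this projection proves the lemma. ∎

**Proposition 3.** *Let $\mathcal U_1,\dots,\mathcal U_k\subseteq\mathbb R^a$ be definable, and let $\gamma_n=\bigotimes_j\gamma_{j,n}$, where $\gamma_{j,n}$ is a finitely supported law on $\mathcal U_j$. For each $\iota$ in a finite set, let $F_n^\iota:E_n^\iota\to[0,1]^{d_\iota}$ be uniformly definable, where $E^\iota_n\subseteq(\mathbb R^a)^k$. Let $\pi_n^\iota\le\gamma_n$ be measures on $E_n^\iota$ such that $(F_n^\iota)_*\pi_n^\iota\Rightarrow\nu^\iota$, with $\nu^\iota$ absolutely continuous.*

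*For every $\varepsilon>0$, there are an index $n$, laws $\tilde\gamma_j$ on $\mathcal U_j$, and measures $\tilde\pi^\iota$ on $E_n^\iota$ such that:*

(i) *$\|(F_n^\iota)_*\tilde\pi^\iota-\nu^\iota\|\le\varepsilon$ for every $\iota$;*

(ii) *$\tilde\gamma_i=\tilde\gamma_j$ whenever the sequences $(\gamma_{i,n})_n$ and $(\gamma_{j,n})_n$ coincide;*

(iii) *$\sum_{\iota\in\Lambda}\tilde\pi^\iota\le\bigotimes_j\tilde\gamma_j$ for every index set $\Lambda$ such that $\sum_{\iota\in\Lambda}\pi_n^\iota\le\gamma_n$ along the whole sequence.*

*Proof.* We pass to subsequences without changing notation.

*Step 1: boxes.* Extend the $F_n^\iota$ by zero and stack them into one map $F_n$. Apply Lemma 3 with tolerance $\varepsilon/4$, and put
$$B_{b,n}=\{u:|F_n(u)-g_b(\mathbf r_n(u))|\le\delta_n\}.$$
Apply O6 to each of the finitely many sequences $B_{b,n}$ and $E_n^\iota$, and take a common refinement. Refine further so that each $\mathcal U_j$ is a union of parts. This gives uniformly definable partitions $(A_n^c)_c$ of $\mathbb R^a$, of bounded size. We choose the tolerances so that the boxes $A_n^{\mathbf c}=\prod_jA_n^{c_j}$ cut by any of these sets have total mass at most $\varepsilon/4$.

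Call a box *good* if it is cut by none of these sets and lies in some $B_{b,n}$. Boxes that are not good have total mass at most $\varepsilon/2$. Along a subsequence, we may assume that the following do not depend on $n$: which parts are empty, which parts lie in each $\mathcal U_j$, which boxes are good, and which good boxes lie in each $B_{b,n}$ and each $E_n^\iota$. Discard the empty parts.

Let $\mathcal C_\iota$ index the good boxes contained in $E_n^\iota$. For $\mathbf c\in\mathcal C_\iota$, a component $G^{\iota,\mathbf c}$ of one of the $g_b$ satisfies
$$|F_n^\iota-G^{\iota,\mathbf c}\circ\mathbf r_n|\le\delta_n\quad\text{at every point of }A_n^{\mathbf c}.\tag{7}$$

*Step 2: limits.* By compactness, we may assume that the closure of $r_n(A_n^c)$ has a Hausdorff limit $S^c$, and that
$$(r_n)_*(\gamma_{j,n}|_{A_n^c})\Rightarrow\rho_j^c,\qquad(\mathbf r_n)_*(\pi_n^\iota|_{A_n^{\mathbf c}})\Rightarrow\pi^{\iota,\mathbf c}.$$
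These limits are carried by $S^c$ and $S^{\mathbf c}=\prod_jS^{c_j}$, respectively. For each $j$, the masses of the $\rho_j^c$ sum to one, and $\rho_j^c=0$ unless $A_n^c\subseteq\mathcal U_j$. For $\Lambda$ as in (iii),
$$\sum_{\iota\in\Lambda}\pi^{\iota,\mathbf c}\le\bigotimes_j\rho_j^{c_j}.\tag{8}$$

The measure $\pi_n^\iota$ gives no mass to good boxes outside $\mathcal C_\iota$. It gives mass at most $\varepsilon/2$ to the boxes that are not good. Hence (7) and the continuity of $G^{\iota,\mathbf c}$ imply
$$\sum_{\mathbf c\in\mathcal C_\iota}(G^{\iota,\mathbf c})_*\pi^{\iota,\mathbf c}\le\nu^\iota,\quad\text{with a mass deficit of at most }\varepsilon/2.\tag{9}$$
In particular, every term of this sum is absolutely continuous.

*Step 3: return to latent values.* By O5, each $S^c$ is definable. Every point of $S^c$ is within $o(1)$ of $r_n(A_n^c)$, uniformly over $S^c$. Applying O3 with the family parameters and the tolerance as variables gives uniformly definable maps $\sigma_n^c:S^c\to A_n^c$ such that $r_n(\sigma_n^c(x))\to x$ for all $x\in S^c$. Write $\sigma_n^{\mathbf c}$ for their products. By (7),
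$$F_n^\iota\circ\sigma_n^{\mathbf c}\to G^{\iota,\mathbf c}\quad\text{pointwise on }S^{\mathbf c},\qquad\mathbf c\in\mathcal C_\iota.\tag{10}$$

*Step 4: smoothing.* Split each $S^c$ into cells, and restrict the measures and maps to these cells and their products. Pull them back by the $C^1$ parametrizations in O1. After relabeling, each $S^c$ is a Euclidean space, possibly of dimension zero. Each $G^{\iota,\mathbf c}$ is still definable and $C^1$, and (8)–(10) still hold. Define
$$\tilde\gamma_j=\sum_c(\sigma_n^c)_*(\rho_j^c*\kappa_h),\qquad\tilde\pi^\iota=\sum_{\mathbf c\in\mathcal C_\iota}(\sigma_n^{\mathbf c})_*(\pi^{\iota,\mathbf c}*\kappa_h).$$
Then $\tilde\gamma_j$ is a law on $\mathcal U_j$, $\tilde\pi^\iota$ is carried by $E_n^\iota$, and (ii) holds.

Since $\kappa_h$ is a product measure, convolving (8) with it and pushing forward gives (iii). By (9) and (10), Lemma 2 applies to each of the finitely many pairs $(\iota,\mathbf c)$. Choosing $h$ small and then $n$ large gives (i). ∎

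### B.4. Proof of Theorem 1

**Lemma 4.** *Let $\mu$ be given by (3). Obtain $\hat\mu$ by replacing the laws of some blocks with empirical measures of $N$ independent draws, using one sample for each class of tied blocks and independent samples across classes. For every $\phi\in\Phi_b(\mathcal Z^2)$,*
$$\big|\mathrm E\big[\mathrm E_{\hat\mu^2}[\phi]\big]-\mathrm E_{\mu^2}[\phi]\big|\le k(2k-1)/N.$$

*Proof.* Two draws from $\hat\mu$ use at most $2k$ independent uniform indices in $\{1,\dots,N\}$. Two of these indices coincide with probability at most $\binom{2k}2/N$. Given that none coincide, the pair of draws has law $\mu^2$. ∎

*Proof of Theorem 1(a).* We have $\|\mu^2-(\mu^*)^2\|\le2\|\mu-\mu^*\|$, which gives the first inclusion. A feature may ignore the second observation, so $0\le T\le T^{(2)}$. This gives the second. ∎

*Proof of Theorem 1(c).* Since $Q(\mu)\le\|\mu-\mu^*\|^2$, the infimum vanishes on $\Theta_{\rm I}$. For the converse, it suffices to consider one tame set and members $\mu_n$ with $Q(\mu_n)\to0$. Let $(\eta_n,\gamma_n,s_n)$ generate $\mu_n$. Along a subsequence, $\gamma_{j,n}\Rightarrow\gamma_j^\infty$ for each regulated block, where $\gamma_j^\infty\in\overline\Gamma_j$ is absolutely continuous.

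We first make all factors finitely supported. By (4) and Lemma 4, replacing them with empirical measures gives
$$\mathrm E[Q(\hat\mu_n)]\le Q(\mu_n)+2k(2k-1)/N.$$
Choose $N=N_n$ large. Markov's inequality and the weak convergence of empirical measures give realizations for which $Q(\hat\mu_n)\to0$ and the regulated factors retain their limits. We rename these as $\mu_n$ and $\gamma_n$. The regulated factors may have left $\Gamma_j$, and we restore that constraint at the end. Pad the blocks with zeros so that they all lie in one space $\mathbb R^a$.

By the Weierstrass theorem, $Q(\mu_n)\to0$ implies
$$(\chi_q)_*(\mu_n|_{C_q})\Rightarrow(\chi_q)_*(\mu^*|_{C_q})\quad\text{for every }q.\tag{11}$$
Fix $q_0$ and $\varepsilon>0$. We apply Proposition 3 with two kinds of index.

- For $l\le L$ and $q\le q_0$, take
$$E_n^{l,q}=\{u\in\mathcal U:\psi^l(\eta_n,u)\in C_q\},\quad F_n^{l,q}=\chi_q\circ\psi^l(\eta_n,\cdot),\quad\pi_n^{l,q}=(s_{l,n}\gamma_n)|_{E_n^{l,q}}.$$
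Along a subsequence, the pushforwards converge to measures $\nu^{l,q}$. By (11), $\sum_l\nu^{l,q}=(\chi_q)_*(\mu^*|_{C_q})$, so each $\nu^{l,q}$ is absolutely continuous. Also $\sum_{l,q}\pi_n^{l,q}\le\gamma_n$, since the $C_q$ are disjoint.

- For each regulated block $j$, take $E_n^j=\mathcal U$ and $\pi_n^j=\gamma_n$. Let $F_n^j$ apply a fixed semialgebraic diffeomorphism $\mathbb R^{a_j}\to(0,1)^{a_j}$ to the original coordinates of $u_j$. The limit $\nu^j$ is the image of $\gamma_j^\infty$.

We obtain an index $n$, a product law $\tilde\gamma$ that respects the ties, and measures $\tilde\pi^{l,q}$ and $\tilde\pi^j$. By (iii) and the Radon–Nikodym theorem, there are selection probabilities $\tilde s_l$ with $\tilde s_l\tilde\gamma\ge\sum_q\tilde\pi^{l,q}$.

Let $\tilde\mu$ be generated by $(\eta_n,\tilde\gamma,\tilde s)$. By (i) and the injectivity of $\chi_q$, every Borel set $B$ satisfies
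$$\tilde\mu(B)\ge\sum_{l,q}\big((F_n^{l,q})_*\tilde\pi^{l,q}\big)\big(\chi_q(B\cap C_q)\big)\ge\mu^*\Big(B\cap\bigcup_{q\le q_0}C_q\Big)-Lq_0\varepsilon.$$
In the same way, $\tilde\gamma_j(B)\ge\gamma_j^\infty(B)-\varepsilon$ for each regulated block, so $\|\tilde\gamma_j-\gamma_j^\infty\|\le\varepsilon$.

Replace each regulated $\tilde\gamma_j$ by a member of $\Gamma_j$ within distance $2\varepsilon$ of it, making the same choice for tied blocks. This moves $\tilde\mu$ by at most $2k\varepsilon$. It yields a member $\mu$ of the tame set with
$$\|\mu-\mu^*\|\le\sum_{q>q_0}\mu^*(C_q)+(Lq_0+2k)\varepsilon.$$
Taking $q_0$ large and then $\varepsilon$ small proves that $\theta\in\Theta_{\rm I}$. ∎

*Proof of Theorem 1(b).* Let $\theta\notin\Theta_{\rm I}$, and consider each set $\mathcal N$ in the finite union.

If $\mathcal N$ is of type (C), dominated by $\lambda$, we argue as in BLM. The Hahn–Banach theorem in $L^1(\lambda+\mu^*)$ gives $f\in\Phi_b(\mathcal Z)$ with $\mathrm E_{\mu^*}[f]>\sup_{\mu\in\mathcal N}\mathrm E_\mu[f]$. If $\mathcal N$ is of type (T), part (c) gives $\inf_{\mathcal N}Q>0$. Some finite partial sum of $Q$ is then also bounded away from zero on $\mathcal N$.

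Collect the finitely many features involved into a vector $v:\mathcal Z\to[0,1]^I$. The point $v^*=\mathrm E_{\mu^*}[v]$ is at some distance $\delta>0$ from $\{\mathrm E_\mu[v]:\mu\in\mathcal M_\theta\}$. The feature
$$\phi(z,z')=\frac12-\frac{\langle v(z)-v^*,\,v(z')-v^*\rangle}{2I}$$
belongs to $\Phi_b(\mathcal Z^2)$ and gives $T^{(2)}(\theta)\ge\delta^2/(2I)>0$. Together with part (a), this proves $\Theta_{\rm I}=\Theta^{(2)}_{\rm MI}$.

If $\overline{\mathcal M}_\theta$ is convex, so is the closure of $\{\mathrm E_\mu[v]:\mu\in\mathcal M_\theta\}$. A hyperplane in $\mathbb R^I$ strictly separates it from $v^*$. Rescaling the corresponding linear combination of the components of $v$ into $[0,1]$ gives $T(\theta)>0$. ∎

## References

Alexandrova, D. E., V. I. Bogachev, and A. Yu. Pilipenko (1999): "On the Convergence of Induced Measures in Variation," *Sbornik: Mathematics*, 190.

Botosaru, I., I. Loh, and C. Muris (2024): "An Adversarial Approach to Identification," arXiv:2411.04239.

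Botosaru, I., I. Loh, and C. Muris (2026): "An Adversarial Approach for Models with a Linear-in-Measures Representation: Identification, Computation, and Inference," arXiv:2609.32076.

Chernikov, A., and S. Starchenko (2018): "Regularity Lemma for Distal Structures," *Journal of the European Mathematical Society*, 20; arXiv:1507.01482.

van den Dries, L. (1998): *Tame Topology and O-minimal Structures*, Cambridge University Press.

Gretton, A., K. Borgwardt, M. Rasch, B. Schölkopf, and A. Smola (2012): "A Kernel Two-Sample Test," *Journal of Machine Learning Research*, 13.

Kosov, E., and A. Zhukova (2026): "Nondegeneracy and Regularity of Polynomial Pushforwards," arXiv:2608.01516.

Larsson, M., J. Ruf, and A. Ramdas (2026): "A Complete Characterization of Testable Hypotheses," arXiv:2601.05217.

Le Cam, L., and L. Schwartz (1960): "A Necessary and Sufficient Condition for the Existence of Consistent Estimates," *Annals of Mathematical Statistics*, 31.

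Lion, J.-M., and P. Speissegger (2004): "A Geometric Proof of the Definability of Hausdorff Limits," *Selecta Mathematica*, 10.

Marker, D., and C. Steinhorn (1994): "Definable Types in O-minimal Theories," *Journal of Symbolic Logic*, 59.

Navascués, M., and E. Wolfe (2020): "The Inflation Technique Completely Solves the Causal Compatibility Problem," *Journal of Causal Inference*, 8.

Nourdin, I., and G. Poly (2013): "Convergence in Law Implies Convergence in Total Variation for Polynomials in Independent Gaussian, Gamma or Beta Random Variables," arXiv:1305.2766.

Ramdas, A. (2026): "A Complete Characterization of Sequential Testability and Change Detectability in I.I.D. Models," arXiv:2609.05752.

Shah, R., and J. Peters (2020): "The Hardness of Conditional Independence Testing and the Generalised Covariance Measure," *Annals of Statistics*, 48.

Speissegger, P. (1999): "The Pfaffian Closure of an O-minimal Structure," *Journal für die reine und angewandte Mathematik*, 508.

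Winkler, G. (1988): "Extreme Points of Moment Sets," *Mathematics of Operations Research*, 13.
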